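# A Short Convergence Proof for Truncated Newton Methods in Linear Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Galli and Lin proved that the Truncated Newton Conjugate Gradient (TNCG) method converges Q-superlinearly on strongly convex functions with semismooth gradient, provided the forcing terms tend to zero and the Armijo parameter is below 1/2. They covered both the residual stopping rule and the rule based on the quadratic model. We give a shorter proof of this result, with no added assumption. For the outer iteration, one first-order estimate along rays gives both the superlinear step and its acceptance by the line search. For the inner iteration, two orthogonality relations give the residual bound for the quadratic rule, with no convergence estimate for conjugate gradients. The proof extends to uniformly bounded and uniformly positive definite preconditioners.**

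***Index Terms*—Truncated Newton, Conjugate gradient, Semismoothness, Truncation criteria, Superlinear convergence.**

## I. Introduction

Given instances $x_i\in\mathbb R^n$ with labels $y_i=\pm1$ and a parameter $C>0$, a linear classifier is commonly trained by solving

$$\min_w\ f(w)=\tfrac12w^Tw+C\sum\nolimits_{i=1}^l\xi(y_iw^Tx_i).\tag{1}$$

Logistic regression uses $\xi(z)=\log(1+e^{-z})$, and the l2-loss support vector machine uses $\xi(z)=\max(0,1-z)^2$. Both objectives are strongly convex and have a piecewise smooth, hence semismooth, gradient. The second need not be twice differentiable.

The TNCG method applies a few Conjugate Gradient (CG) steps to the Newton equation and then performs a line search. Its convergence was studied by Galli and Lin [1], whose main theoretical result has two parts.

- Their Theorem 2 concerns a strongly convex $f$ with semismooth gradient. If the relative CG residual tends to zero and the Armijo parameter is below $1/2$, then unit steps are eventually accepted and the convergence is Q-SuperLinear (Q-SL).
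- Their Theorem 3 bounds the residual when CG is instead stopped by the quadratic rule of Nash and Sofer [2]. This carries the Q-SL rate over to the method they propose.

We reprove both theorems in full, under the same numbers.

Our first contribution concerns Theorem 2. Near the solution, the gradient is almost linear on the segment from the solution to the current iterate. At the end of the segment, this fact gives the superlinear step. Integrated over the segment, it gives the acceptance of that step.

Our second contribution concerns Theorem 3. Its constant simplifies to $(\kappa-1)/2$, where $\kappa$ is the condition number of the Newton matrix. We obtain this constant in two displayed lines: the quadratic rule makes the last CG step short, and a short last step forces a small residual.

Apart from elementary calculus and linear algebra, we quote only two textbook facts. They are the mean value theorem (4) for Lipschitz maps and the characterization (6) of the CG iterates.

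Section II compares our argument with earlier ones, and Section III describes the method. Sections IV, V and VI treat convergence, truncation criteria and preconditioning. Section VII concludes. Complete proofs of the three theorems are in Appendices A–C.

## II. Related Works

Superlinear convergence of inexact Newton methods is due to Dembo, Eisenstat and Steihaug [3] in the smooth case. Qi and Sun [4] treated exact steps for semismooth equations, and Martínez and Qi [5] treated inexact ones. A line search raises the further question of whether the unit step is accepted. Facchinei [6] settled it for functions with semismooth gradient; see also [7] and [8, Ch. 8]. The standard argument rests on a second-order expansion of $f$. Unit-step results for other generalized Newton methods are in [9, Prop. 5.8] and [10, Sec. 3].

In [1], Theorem 2 is assembled from global convergence, a local lemma following [5], and Theorem 3.2 of [6]. Theorem 3 is proved by following Nash [11]. The residual is bounded by the optimality gap of the quadratic model, and the gap is bounded by the last decrease through a contraction estimate for CG from [12]. We know of no other earlier proof of Theorem 3. Table I shows what we replace.

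| Claim | Proof in [1] | Proof here |
|---|---|---|
| The step is superlinear | Local theory of [5] with BD-regularity | Lemma 1 at $t=1$ |
| The unit step is accepted | Theorem 3.2 of [6], quoted | Lemma 1 integrated over $t$ |
| The quadratic rule bounds the residual | Two lemmas from [11], and a contraction estimate quoted from [12] | Two orthogonality relations and Cauchy–Schwarz |

TABLE I: Ingredients of the two proofs.

Several of our ingredients are classical. Appendix A is the usual Armijo argument with the Cauchy decrease [13], included so that the proof is complete. Lemma 1 adapts the mean value and compactness argument of [4], where the case $t=1$ appears. The passage from that case to a superlinear step is as in [3]–[5]. The identity between the decrease of the model and the energy of a CG step goes back to [12], and a related stopping rule is written in terms of these energies in [14]. The simplification comes from keeping the parameter $t$ in Lemma 1, and from comparing the CG residual directly with the last CG step.

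## III. The TNCG Method

Throughout, $f:\mathbb R^n\to\mathbb R$ is any $\mu$-strongly convex function with locally Lipschitz gradient. Unless marked otherwise, norms are Euclidean or spectral. The level sets of $f$ are compact, and its unique minimizer $w^*$ satisfies

$$\frac\mu2\|w-w^*\|^2\le f(w)-f(w^*)\le\frac1{2\mu}\|\nabla f(w)\|^2.\tag{2}$$

The generalized Hessian $\partial\nabla f(w)$ is the convex hull of all limits of $\nabla^2f(v)$ as $v\to w$ through points where $\nabla f$ is differentiable. Each of its elements $H$ is symmetric and satisfies $\mu I\preceq H\preceq LI$, where $L$ is any Lipschitz constant of $\nabla f$ near $w$. Indeed, ordinary Hessians have these properties, and limits and convex combinations preserve them.

As in [1], $\nabla f$ is *semismooth* at $w$ if, for every $u$, the limit

$$\lim G_iu_i\quad\text{over}\quad u_i\to u,\ \ \tau_i\to0^+,\ \ G_i\in\partial\nabla f(w+\tau_iu_i)\tag{3}$$

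exists. For a given $u$, all such sequences have the same limit, since any two can be interlaced. The mean value theorem [15, Prop. 2.6.5], which needs only local Lipschitz continuity, states that

$$\nabla f(y)-\nabla f(x)\in\operatorname{conv}\{G(y-x):G\in\partial\nabla f(z),\ z\in[x,y]\}.\tag{4}$$

At an iterate $w_k$, put $g_k=\nabla f(w_k)$, choose any $H_k\in\partial\nabla f(w_k)$, and define

$$Q_k(s)=g_k^Ts+\tfrac12s^TH_ks.\tag{5}$$

We assume $g_k\ne0$, since otherwise the method stops at $w^*$. When CG is applied to $H_ks=-g_k$ from $s_k^0=0$, its iterates are [13, Thms. 5.2 and 5.3]

$$s_k^j=\arg\min_{s\in\mathcal K_j}Q_k(s),\qquad\mathcal K_j=\operatorname{span}\{g_k,H_kg_k,\dots,H_k^{j-1}g_k\}.\tag{6}$$

CG returns $s_k=s_k^j$, with $j\ge1$, when the equation is solved exactly or when

$$\mathit{ratio}(s_k^j)\le\eta_k.\tag{7}$$

Here $\eta_k\in(0,1)$ is the forcing term, and the ratio is specified later. For fixed $\gamma,\delta\in(0,1)$, the Armijo step $\omega_k$ is the largest $\omega\in\{1,\delta,\delta^2,\dots\}$ with

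$$f(w_k+\omega s_k)\le f(w_k)+\gamma\omega g_k^Ts_k.\tag{8}$$

**Algorithm 1 (TNCG).** Given $w_1\in\mathbb R^n$, repeat for $k=1,2,\dots$:

1. Obtain $s_k$ by CG, truncated by (7).
2. Obtain $\omega_k$ from (8).
3. Set $w_{k+1}=w_k+\omega_ks_k$.

## IV. Global and Local Convergence of TNCG

This section uses only two properties of the directions, (9) and (13) below. Its results therefore remain valid if step 1 is replaced by any procedure with these properties.

### A. Global Convergence

Every $\mathcal K_j$ with $j\ge1$ contains $-g_k/\|H_k\|$. By (6), wherever CG is stopped, we have

$$Q_k(s_k)\le-\theta\,\frac{\|g_k\|^2}{2\|H_k\|}\tag{9}$$

with $\theta=1$. We allow any fixed $\theta\in(0,1]$ for use in Section VI. From $Q_k(s_k)<0$ alone we get

$$-g_k^Ts_k>\frac\mu2\|s_k\|^2.\tag{10}$$

So $s_k$ is a descent direction, the line search terminates, and the iterates stay in the level set of $w_1$. Thus $\{g_k\}$ is bounded, and so is $\{s_k\}$, because (10) gives $\|s_k\|\le2\|g_k\|/\mu$. Fix an open ball centered at $w^*$ that contains all the segments $[w_k,w_k+s_k]$, and let $L$ be a Lipschitz constant of $\nabla f$ on it. Then

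$$\mu I\preceq H_k\preceq LI,\qquad\|g_k\|\le L\|w_k-w^*\|.\tag{11}$$

**Theorem 1.** *Let $f$ be strongly convex with locally Lipschitz gradient. Let the directions satisfy (9), as they do in Algorithm 1 with any truncation rule. Then $f(w_k)-f(w^*)\to0$ Q-linearly, $w_k\to w^*$, and $g_k\to0$.*

The proof is in Appendix A. In [1], this conclusion is drawn from a quoted theorem on the wider class of common-directions methods, which we do not need.

### B. Q-Superlinear Local Convergence

The residual rule is (7) with

$$\mathit{ratio}=\|H_ks_k^j+g_k\|/\|g_k\|.\tag{12}$$

If $\eta_k\to0$, it guarantees

$$\|H_ks_k+g_k\|=o(\|g_k\|).\tag{13}$$

Semismoothness enters only through the next lemma, in which the minimizer is placed at the origin.

**Lemma 1.** *Let $w^*=0$, and let $\nabla f$ be semismooth at $0$. If $0\ne w_k\to0$ and $H_k\in\partial\nabla f(w_k)$, then*

$$\nabla f(tw_k)=tH_kw_k+o(\|w_k\|)\quad\text{uniformly in }t\in[0,1].\tag{14}$$

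Under (13), the step $s_k$ almost coincides with $-w_k$. By the lemma, the gradient then decays almost linearly from $g_k$ to $0$ along the step. Hence $f$ changes by about $\frac12g_k^Ts_k$, which is enough for (8) when $\gamma<\frac12$. Appendix B makes this precise.

**Theorem 2.** *Let $f$ be strongly convex with locally Lipschitz gradient, let $\nabla f$ be semismooth at $w^*$, and let $\gamma\in(0,\frac12)$. Let the directions satisfy (9) and (13), as they do in Algorithm 1 with the ratio (12) and $\eta_k\to0$. Then:*

1. *$\omega_k=1$ for all sufficiently large $k$;*
2. *$w_k\to w^*$ and $\|w_{k+1}-w^*\|/\|w_k-w^*\|\to0$.*

## V. Truncation Criteria in TNCG

### A. The Quadratic Criterion

In this subsection we drop the index $k$ and write $Q_j=Q(s^j)$. By (9), $Q_j<0$ for $j\ge1$. The rule of [2] uses

$$\mathit{ratio}=\frac{Q_j-Q_{j-1}}{Q_j/j}.\tag{15}$$

**Theorem 3.** *Let $H$ be symmetric positive definite with condition number $\kappa$, and let $g\ne0$. Apply CG to $Hs=-g$ from $s^0=0$. If the ratio (15) is at most $\eta$ at a step $j\ge1$, then*

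$$\|Hs^j+g\|\le\frac{\kappa-1}2\sqrt{\frac\eta j}\,\|g\|.\tag{16}$$

The proof is in Appendix C. The bound in [1, Thm. 3] is $N\sqrt\eta\,\|g\|$, where

$$N^2=\frac{K\|H\|\|H^{-1}\|}{1-K},\qquad K=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$

Since $K/(1-K)=(\kappa-1)^2/(4\kappa)$ and $\|H\|\|H^{-1}\|=\kappa$, we have $N=(\kappa-1)/2$. Thus (16) is their bound divided by $\sqrt j$.

A small change in the proof lowers $(\kappa-1)/2$ to the sharp constant $\sqrt\kappa-1$. Nothing else depends on this refinement, so we leave it to Appendix D.

### B. Theoretical Properties

We can now recover every entry of [1, Table I].

**Corollary 1.** *Let $f$ and $\gamma$ be as in Theorem 2. Run Algorithm 1 with the ratio (12), its l1-norm version, or (15). For any forcing sequence, the function values converge linearly. If $\eta_k\to0$, both conclusions of Theorem 2 hold. This includes*

$$\eta_k=\min\{c_1,c_2\|g_k\|^{c_3}\},\qquad c_1\in(0,1),\quad c_2,c_3>0,$$

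*with either the l2-norm or the l1-norm.*

*Proof.* Theorem 1 gives linear convergence and $g_k\to0$, so the displayed forcing terms tend to zero. Under the three ratios, $\|H_ks_k+g_k\|/\|g_k\|$ is at most $\eta_k$, $\sqrt n\,\eta_k$ and $\frac L{2\mu}\sqrt{\eta_k}$, respectively. The last bound follows from (16) and (11). In each case $\eta_k\to0$ implies (13). □

## VI. Preconditioning in TNCG

With a preconditioner $M_k=E_kE_k^T$, CG is applied to

$$\hat H_k\hat s=-\hat g_k,\qquad\hat H_k=E_k^{-1}H_kE_k^{-T},\quad\hat g_k=E_k^{-1}g_k,\tag{17}$$

and the direction is $s_k=E_k^{-T}\hat s_k$.

**Corollary 2.** *Suppose that the eigenvalues of all $M_k$ lie in a fixed interval $[m_1,m_2]\subset(0,\infty)$. Then Corollary 1 holds for the preconditioned method. It also holds if the ratio (12) is evaluated on the system (17).*

*Proof.* Put $\theta=m_1/m_2$. The change of variables preserves the values of the quadratic model, and hence the ratio (15). The eigenvalues of $\hat H_k$ lie in $[\mu/m_2,\|H_k\|/m_1]$, and $\|\hat g_k\|^2\ge\|g_k\|^2/m_2$. Therefore

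$$Q_k(s_k)\le-\frac{\|\hat g_k\|^2}{2\|\hat H_k\|}\le-\theta\frac{\|g_k\|^2}{2\|H_k\|},$$

which is (9). Since $\hat H_k\hat s_k+\hat g_k=E_k^{-1}(H_ks_k+g_k)$, we also have

$$\frac{\|H_ks_k+g_k\|}{\|g_k\|}\le\theta^{-1/2}\,\frac{\|\hat H_k\hat s_k+\hat g_k\|}{\|\hat g_k\|}.$$

The last fraction is at most $\eta_k$ under the preconditioned residual rule. Under the quadratic rule it is at most $\frac L{2\mu\theta}\sqrt{\eta_k}$, by Theorem 3 applied to (17). The two rules on the original residual are handled as in Corollary 1. So $\eta_k\to0$ again implies (13), and Theorems 1 and 2 apply. □

The preconditioner $\alpha\operatorname{diag}(H_k)+(1-\alpha)I$ of [16], with $\alpha\in(0,1)$, is covered. Any positive definite preconditioner gives $Q_k(s_k)<0$ and hence (11), so the eigenvalues of this one lie between $\min(1,\mu)$ and $\max(1,L)$.

## VII. Conclusions

Under the assumptions of [1], the Q-SL convergence of TNCG comes down to two observations. The gradient is asymptotically linear along rays from the minimizer, and a CG residual is controlled by the step that produced it. Neither a second-order expansion of $f$ nor a convergence rate for CG is needed. We have not addressed the question, raised in [1], of whether the iterates converge Q-linearly for an arbitrary constant forcing term.

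## Appendix A: Proof of Theorem 1

For $\omega\in(0,1]$, Lipschitz continuity of $\nabla f$ and (10) give

$$f(w_k+\omega s_k)-f(w_k)\le\omega g_k^Ts_k+\frac L2\omega^2\|s_k\|^2\le\Big(1-\frac{L\omega}\mu\Big)\omega g_k^Ts_k.$$

Thus (8) holds whenever $\omega\le(1-\gamma)\mu/L$, and so $\omega_k\ge\bar\omega:=\delta(1-\gamma)\mu/L$. Using $g_k^Ts_k\le Q_k(s_k)$, then (9) and (11), and finally (2), we obtain

$$f(w_k)-f(w_{k+1})\ge\frac{\gamma\bar\omega\theta}{2L}\|g_k\|^2\ge\frac{\gamma\bar\omega\theta\mu}L\big(f(w_k)-f(w^*)\big).$$

This is Q-linear convergence of the function values. Then $w_k\to w^*$ by (2), and $g_k\to0$ by (11). □

## Appendix B: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Put $u_k=w_k/\|w_k\|$ and

$$\epsilon_k=\sup\{\|Gu_k-H_ku_k\|:G\in\partial\nabla f(tw_k),\ 0<t\le1\}.$$

We claim that $\epsilon_k\to0$. Otherwise, along a subsequence, $u_k$ converges and $\|G_ku_k-H_ku_k\|$ stays bounded away from zero for some $G_k\in\partial\nabla f(t_kw_k)$ with $t_k\in(0,1]$. But (3), applied with $\tau_k=t_k\|w_k\|$ and with $\tau_k=\|w_k\|$, says that $G_ku_k$ and $H_ku_k$ have the same limit. This proves the claim.

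For $0<t'<t\le1$, the mean value theorem (4) gives

$$\|\nabla f(tw_k)-\nabla f(t'w_k)-(t-t')H_kw_k\|\le\epsilon_k\|w_k\|.$$

Let $t'\to0$ and use $\nabla f(0)=0$. The case $t=0$ is trivial. □

*Proof of Theorem 2.* Translate so that $w^*=0$. By Theorem 1, $w_k\to0$. By (14) at $t=1$, (13) and (11),

$$H_k(w_k+s_k)=(H_kw_k-g_k)+(H_ks_k+g_k)=o(\|w_k\|).$$

Since $H_k\succeq\mu I$, it follows that

$$w_k+s_k=o(\|w_k\|).\tag{18}$$

In particular, $\|s_k\|/\|w_k\|\to1$.

The point $w_k+ts_k$ differs from $(1-t)w_k$ by $t(w_k+s_k)$. Hence Lipschitz continuity and (18), followed by (14) at $1-t$ and at $1$, give

$$\nabla f(w_k+ts_k)=\nabla f\big((1-t)w_k\big)+o(\|w_k\|)=(1-t)g_k+o(\|w_k\|)$$

uniformly in $t\in[0,1]$. Take the inner product with $s_k$ and integrate over $t$:

$$f(w_k+s_k)-f(w_k)=\tfrac12g_k^Ts_k+o(\|s_k\|^2).$$

By (10) and $\gamma<\frac12$,

$$f(w_k+s_k)-f(w_k)-\gamma g_k^Ts_k\le-\Big(\frac12-\gamma\Big)\frac\mu2\|s_k\|^2+o(\|s_k\|^2),$$

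which is negative for large $k$. For these $k$ we have $\omega_k=1$, and (18) reads $w_{k+1}=o(\|w_k\|)$. □

## Appendix C: Proof of Theorem 3

Let $a$ and $b$ be the smallest and largest eigenvalues of $H$. Put $r^i=Hs^i+g=\nabla Q(s^i)$ and $p=s^j-s^{j-1}$. By (6), $r^j$ is orthogonal to $\mathcal K_j$, which contains both $p$ and $r^{j-1}$.

Since $r^j=r^{j-1}+Hp$, these two orthogonality relations give, for every scalar $c$,

$$\|r^j\|^2=(r^j)^T(H-cI)p,\qquad\text{hence}\qquad\|r^j\|\le\|(H-cI)p\|.\tag{19}$$

The choice $c=(a+b)/2$ yields $\|r^j\|\le\frac{b-a}2\|p\|$.

Expanding $Q$ at $s^j$ and using $r^j\perp p$ gives $Q_{j-1}-Q_j=\frac12p^THp$. Also, $Q(s)\ge\frac a2\|s\|^2-\|g\|\|s\|\ge-\|g\|^2/(2a)$ for every $s$. So the stopping rule implies

$$a\|p\|^2\le p^THp=2(Q_{j-1}-Q_j)\le\frac\eta j(-2Q_j)\le\frac\eta j\cdot\frac{\|g\|^2}a.\tag{20}$$

Therefore $\|r^j\|\le\frac{b-a}{2a}\sqrt{\eta/j}\,\|g\|$, which is (16). □

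## Appendix D: The Sharp Constant in Theorem 3

**Proposition 1.** *Under the assumptions of Theorem 3,*

$$\|Hs^j+g\|\le(\sqrt\kappa-1)\sqrt{\eta/j}\,\|g\|.\tag{21}$$

*For each $\kappa_0>1$, there is a family of examples with $n=3$, $j=2$, $\eta\to0$ and $\kappa\to\kappa_0$ along which the quotient of the two sides tends to one.*

*Proof.* We keep the notation of Appendix C and use a device familiar from inequalities of Kantorovich and Shisha–Mond type [17]. For $\lambda\in[a,b]$,

$$(\sqrt b-\sqrt a)^2\lambda-(\lambda-\sqrt{ab})^2=(b-\lambda)(\lambda-a)\ge0.$$

Thus (19) with $c=\sqrt{ab}$ gives $\|r^j\|^2\le(\sqrt b-\sqrt a)^2p^THp$. The bound on $p^THp$ in (20) now gives (21).

For the examples, let $\sigma=\sqrt{\kappa_0}$, $\beta=\sqrt\sigma(\sigma-1)$, and

$$H=\begin{pmatrix}1&\epsilon&0\\\epsilon&\sigma&\beta\\0&\beta&\sigma^2-\sigma+1\end{pmatrix},\qquad g=\begin{pmatrix}-1\\0\\0\end{pmatrix}.$$

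At $\epsilon=0$ the eigenvalues are $1,1,\sigma^2$. So $H$ is positive definite for small $\epsilon>0$, and $\kappa\to\kappa_0$ as $\epsilon\to0$. By (6), $s^1=(1,0,0)^T$ and $s^2=(\sigma,-\epsilon,0)^T/(\sigma-\epsilon^2)$. At $j=2$ the ratio (15) equals $\eta:=2\epsilon^2/\sigma$, and $\|r^2\|=\beta\epsilon/(\sigma-\epsilon^2)$. Hence

$$\frac{\|r^2\|}{\sqrt{\eta/2}\,\|g\|}=\frac{\sigma(\sigma-1)}{\sigma-\epsilon^2}\to\sqrt{\kappa_0}-1.\qquad\square$$
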